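# Penalty-free segmentation of block diagonal matrices under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brault et al. proved that, under i.i.d. sub-Gaussian noise, least squares finds the number of diagonal blocks of a matrix without a penalty. They left open the case of dependent entries. We show that independence can be removed, and that the unpenalized estimator is then optimal among all estimators in a wide range of regimes. Suppose that sums of $\ell$ consecutive noise entries of a row have $L^p$ norm at most $\sigma\ell^H$, where $p\ge2$ and $1/2<H\le1$. For $H=1$ this puts no restriction on the dependence. For blocks of length at least $m$ and contrast at least $\lambda$, let $\rho=\sigma m^{H-1}/\lambda$. If $p(H-1/2)<1$, or if the admissible lengths are $O(m)$, the minimax probability of missing the exact segmentation has order $\min\{1,(n/m)\rho^p\log m\}$, and the unpenalized estimator attains it. For sub-Gaussian row sums, bounded contrasts and $m$ proportional to $n$, it attains the sharp threshold $8\rho^2\log\log n=1$. For noise that is stationary along the diagonal and slightly more than integrable, with a consistently estimated baseline, we give a necessary and sufficient condition for consistency. The upper bounds come from a deterministic analysis, which also gives the noise level tolerated by the estimator, for every noise matrix, up to a universal factor.

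## 1. Introduction

Choosing the number of segments is the delicate step in change-point analysis. For a one-dimensional signal it is usually done with a penalty or a threshold, which has to be matched to the noise. This is well understood for independent observations (Verzelen et al., 2023). For dependent ones, the tuning must reflect the strength of the dependence (Lavielle and Moulines, 2000; Cho and Kirch, 2022). Under ergodicity alone, the number of changes in distribution cannot be estimated consistently (see Khaleghi and Ryabko, 2016).

A related problem arises when the data form a symmetric $n\times n$ matrix whose mean is constant outside a sequence of diagonal blocks. Lévy-Leduc et al. (2014) used this model for Hi-C contact maps and fitted it by dynamic programming. Brault, Delattre, Lebarbier, Mary-Huard and Lévy-Leduc (2017), hereafter BDLML, discovered that no penalty is needed to select the number of blocks. Their theorem assumes i.i.d. sub-Gaussian noise, a bounded number of candidate blocks, and candidate lengths much larger than $\sqrt n(\log n)^{1/4}$.

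As BDLML point out, correlation and similarity matrices do not have independent entries, and they propose the dependent case as a further problem. Such matrices are common in genomics (Ambroise et al., 2019). Later theory for block boundaries has kept the independence assumption (Brault, Chiquet and Lévy-Leduc, 2017; Brault et al., 2018; Wang et al., 2019). Exact recovery under dependence has been studied for unordered clusters, in Gaussian mixtures (Li and Yang, 2022) and in block covariance models (Bunea et al., 2020). We know of no such result for the penalty-free estimator.

In this paper we determine how much dependence this estimator tolerates, and whether another procedure could tolerate more. We obtain four results.

1. Under a moment bound on row sums, we bound its error probability for any number of blocks. A lower bound for all estimators matches this bound in the regimes listed after Theorem 1.
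2. For sub-Gaussian row sums and a bounded number of macroscopic blocks with bounded contrasts, the match extends to the constant (Theorem 2). In particular, if independence is deleted from the noise assumption of BDLML, exact recovery has a sharp threshold and their estimator attains it.
3. Under stationarity and mild side conditions, consistency is equivalent to a law of large numbers on thin strips (Theorem 3). A penalty on the number of blocks cannot then produce exact recovery for all signals unless the unpenalized estimator already does.
4. For every noise matrix, the largest tolerated noise level is the inverse of an explicit seminorm, up to a universal factor (Theorem 4).

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 treats ergodic fields, correlation matrices and similarity matrices. Section 5 is a discussion, and Section 6 contains the proofs.

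## 2. Statistical framework

### 2.1. Modeling

Intervals are intervals of integers, and $[a,b)=\{a,\dots,b-1\}$. For an interval $I$, let $D(I)=\{(i,j)\in I^2:i\le j\}$ and $N(I)=|D(I)|$. We observe a symmetric matrix
$$Y_{ij}=\mu_0^\star+M_{ij}+\varepsilon_{ij},\qquad 1\le i,j\le n .$$
The boundaries $1=t_0^\star<\dots<t_{K^\star}^\star=n+1$ define blocks $I_k=[t_{k-1}^\star,t_k^\star)$ of lengths $m_k$. The matrix $M$ equals a contrast $\lambda_k\neq0$ on $I_k^2$, and vanishes outside these squares. As in BDLML, $m_k\le cn$ for a known $c\in(0,1)$. We call $(\mathbf t^\star,\mu_0^\star,(\lambda_k))$ a *configuration*.

Each result uses at most one of the following assumptions. In the first two, $H\in(1/2,1]$.

**(A1)** For some $p\ge2$, every row $i$ and every interval $J$,
$$\Big\|\sum_{j\in J}\varepsilon_{ij}\Big\|_{L^p}\le\sigma|J|^H .$$

**(A2)** For every row $i$, every interval $J$ and every $x>0$,
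$$\mathbb P\Big(\Big|\sum_{j\in J}\varepsilon_{ij}\Big|>x\sigma|J|^H\Big)\le2\mathrm e^{-x^2/2}.$$

These are row-wise versions of the moment condition of Lavielle and Moulines (2000). They do not require centering, and they say nothing further about the joint law of different rows. For $H=1$, (A1) just means $\|\varepsilon_{ij}\|_{L^p}\le\sigma$. Similarly, by Jensen's inequality, (A2) with $H=1$ follows from the marginal bound $\mathbb E\,\mathrm e^{\nu\varepsilon_{ij}}\le \mathrm e^{\sigma^2\nu^2/2}$, $\nu\in\mathbb R$.

**(A3)** For each $n$, the noise is the restriction of a symmetric array on $\mathbb Z^2$ whose law is invariant under $(i,j)\mapsto(i+1,j+1)$. This law may depend on $n$, but not on the configuration. The function $\psi(u)=\sup_{n,i,j}\mathbb E(|\varepsilon_{ij}|-u)_+$ satisfies $\int_1^\infty\psi(u)\,du/u<\infty$. The baseline error $\bar\varepsilon_0$, defined below, tends to $0$ in probability.

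The condition on $\psi$ holds if some moment of order greater than one is bounded.

### 2.2. Inference

The baseline is estimated by the mean of $Y$ over the corner $G_{01}=\{(i,j):j-i\ge\lfloor cn\rfloor\}$, which meets no block. Its error is $\bar\varepsilon_0=\bar\varepsilon_{G_{01}}$. We identify a segmentation $\mathbf t$ with its set of blocks, and call it *admissible* if all lengths lie in $[L,U]$, where $U\le cn$. The true segmentation is assumed admissible. The criterion of BDLML is
$$Q(\mathbf t)=\sum_{I\in\mathbf t}\sum_{(i,j)\in D(I)}(Y_{ij}-\bar Y_{D(I)})^2+\sum_{(i,j)\in E_0(\mathbf t)}(Y_{ij}-\bar Y_{G_{01}})^2,$$
where $E_0(\mathbf t)$ is the rest of the upper triangle. Let $\widehat{\mathbf t}$ be any minimizer of $Q$ over all admissible segmentations, and let $\widehat K$ be its number of blocks. There is no penalty and no bound on $\widehat K$. Except in Theorem 3 and the statements derived from it, $L=1$. In asymptotic statements, $U=\lfloor cn\rfloor$.

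For a matrix $x$, put $S_x(I)=\sum_{D(I)}x_{ij}$ and $g_x(I)=S_x(I)^2/N(I)$. Both are zero when $I$ is empty. With $e=\varepsilon-\bar\varepsilon_0$ and $y=M+e$,
$$Q(\mathbf t)=\sum_{i\le j}y_{ij}^2-\sum_{I\in\mathbf t}g_y(I). \tag{1}$$
Dynamic programming therefore computes $\widehat{\mathbf t}$ in $O(n^2)$ operations.

## 3. Theoretical results

### 3.1. Optimality under arbitrary dependence

Let $\Theta(m,\lambda)$ be the set of configurations with $m\le m_k\le U$ and $|\lambda_k|\ge\lambda$ for all $k$. Define
$$\rho=\frac{\sigma m^{H-1}}{\lambda},\qquad \Gamma=\sum_{s=0}^{\lceil\log_2(U/m)\rceil}2^{s(p(H-1/2)-1)} .$$
For an estimator $\tilde{\mathbf t}$, let $\mathcal R(\tilde{\mathbf t})$ be the supremum of $\mathbb P(\tilde{\mathbf t}\ne\mathbf t^\star)$ over $\Theta(m,\lambda)$ and over all noise laws satisfying (A1).

**Theorem 1.** *Let $2\le m\le U$.*

*(i) For a constant $C$ depending only on $H$ and $c$,*
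$$\mathcal R(\widehat{\mathbf t})\le\frac nm\,(\log m+\Gamma)\,(C\rho)^p .$$

*(ii) If $2m\le U$ and $4m\le n$, then for an absolute constant $c_0>0$ every estimator satisfies*
$$\mathcal R(\tilde{\mathbf t})\ge c_0\min\Big\{1,\ \frac nm\,(\rho/2)^p\log m\Big\}.$$
*This remains true if the noise is centered and $K^\star$, $\mu_0^\star$ and the contrasts are known.*

**Remark 1.** The bounds match, up to a factor independent of $n,m,\lambda,\sigma$, in each of the following cases:

- $p(H-1/2)<1$, for instance $p=2$ and any $H<1$;
- $U/m$ is bounded;
- $p=2$, $H=1$ and $m\ge n^\alpha$ for a fixed $\alpha>0$.

In the first and third cases one may take $U=\lfloor cn\rfloor$. The estimator then uses none of $m,\lambda,\sigma,p,H$, and the number of blocks may grow with $n$.

For a fixed configuration and a fixed $\sigma$, second moments and any $H<1$ give $\mathbb P(\widehat{\mathbf t}\ne\mathbf t^\star)=O(n^{2H-2}\log n)$. Thus the consistency proved by BDLML becomes exact recovery, and it holds under long memory.

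**Theorem 2.** *Fix $H\in(1/2,1]$, $0<\Delta\le\min(1/4,c/2)$ and $0<\lambda\le\Lambda$. Let $m=\lfloor\Delta n\rfloor$. Consider the configurations of $\Theta(m,\lambda)$ with $\max_k|\lambda_k|\le\Lambda$, and the noise laws satisfying (A2) with $\sigma=\sigma_n$.*

*(i) If $\limsup 8\rho^2\log\log n<1$, then $\mathbb P(\widehat{\mathbf t}\ne\mathbf t^\star)\to0$ uniformly.*

*(ii) If $\liminf8\rho^2\log\log n>1$, then for large $n$ every estimator has worst-case error probability at least $1/16$. For $H=1$, this holds even if every $\varepsilon_{ij}$ is required to have exactly the law $\mathcal N(0,\sigma_n^2)$.*

**Remark 2.** BDLML assume that the $\varepsilon_{ij}$ are centered and i.i.d., with $\mathbb E\,\mathrm e^{\nu\varepsilon_{ij}}\le \mathrm e^{\beta\nu^2}$. If we delete independence and keep the rest, Theorem 2 puts the threshold for exact recovery at $\lambda^2=16\beta\log\log n$. The iterated logarithm comes from the $\log n$ scales at which dependent noise can imitate a displaced boundary.

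### 3.2. A necessary and sufficient condition

A *fixed configuration* has $t_k^\star=\lfloor n\tau_k\rfloor+1$, where the $\tau_k$ and the contrasts do not depend on $n$ and $0<\tau_k-\tau_{k-1}<c$.

**Theorem 3.** *Assume (A3), and let $1\le L=L_n=o(n)$. The following are equivalent.*

*(a) For every fixed configuration, $\mathbb P(\widehat K=K^\star)\to1$ and $\max_k|\widehat t_k-t_k^\star|=o_P(n)$.*

*(b) For every $x\in(0,c)$ and all integers $r_n\in[L_n,2L_n]$, the means of $\varepsilon$ over the first $r_n$ rows and over the last $r_n$ columns of $D([1,\lfloor xn\rfloor])$ tend to $0$ in probability.*

*(c) For every fixed configuration, $\mathbb P(\widehat K=K^\star)\to1$ and $\max_k|\widehat t_k-t_k^\star|=o_P(L_n)$.*

*If $L=1$, (c) is exact recovery, and these statements are also equivalent to:*

*(d) For every fixed configuration, with probability tending to one, $\mathbf t^\star$ minimizes $Q$ among the admissible segmentations with $K^\star$ blocks.*

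**Remark 3.** Let $L=1$. Suppose that minimizing $Q(\mathbf t)+\mathrm{pen}(K)$ recovers every fixed configuration exactly, for some possibly data-driven penalty. Then (d) holds, so the unpenalized estimator does the same.

**Remark 4.** Condition (b) involves no rate, and no estimator in one dimension has this property. To see this, add to Gaussian white noise a square wave with values $\pm\delta$, period $2n$ and uniformly random phase. The resulting noise is stationary, and it looks like a signal with one jump at a uniform location. An estimator that is consistent under white noise reports two segments with probability tending to one for each fixed $\delta$, and hence also along some sequence $\delta_n\to0$. It is then inconsistent for a constant signal, although the averages of this noise over growing windows tend to zero.

### 3.3. A deterministic criterion

Give each index of $I_k$ the weight $w_k=\lambda_k^2(m_k+1)/2$, and write $w(A)=\sum_kw_k|A\cap I_k|$. Then $w(I_k)=g_M(I_k)$. For a nonempty interval $I$, set
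$$d(I)=\sum_kw_k\min(|I\cap I_k|,|I\triangle I_k|),\qquad d_k(I)=w_k|I\triangle I_k|+w(I\setminus I_k).$$
Note that $d(I)=0$ only for the true blocks.

An interval of length at most $U$ is *close to $I_k$* if $d_k(I)\le w(I_k)/4$. It is *far* if it is close to no block. A nonempty interval $[a,b)$ is *anchored* if $a\le t_k^\star\le b$ for some $0\le k\le K^\star$. Let $F_x(J)$ be the maximum of $\sum g_x(I)$ over families of disjoint intervals $I\subset J$ of length at most $U$. Define the seminorms
$$V(x)=\max_{J\text{ anchored}}\sqrt{\frac{F_x(J)}{w(J)}},\qquad W(x)=\max_k\ \max_{I\ne I_k\text{ close to }I_k}\frac{|\lambda_k|\,|S_x(I)-S_x(I_k)|}{d(I)},$$
where an empty maximum is $0$, and put $\|x\|_\star=\max(V(x),W(x))$.

**Theorem 4.** *Consider any configuration and any symmetric matrix $\varepsilon$.*

*(i) If $\|e\|_\star\le1/200$, then $\mathbf t^\star$ is the unique minimizer of $Q$.*

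*(ii) Suppose that all $m_k\ge2$, and that $\mathbf t^\star$ is the unique minimizer of $Q$ under the noise $s\varepsilon$ for every $s\in[-1,1]$. Then $\|e\|_\star\le20$.*

**Remark 5.** The dependence on $U$ in Theorem 1(i) cannot be removed. Take blocks of length $m$ and contrast $\lambda$, and a noise equal to $\sigma U^{H-1}$ on $[1,U]^2$ and to zero elsewhere. It satisfies (A1) for every $p$, and $V(e)$ is at least of order $\rho(U/m)^{H-1/2}$. By Theorem 4(ii), when this quantity is large the estimator fails for some noise $s\varepsilon$ with $|s|\le1$. This is a resolution limit, like that of modularity (Fortunato and Barthélemy, 2007).

*Sketch of the proofs.* The weights $w$ form a dual certificate for maximizing the sum in (1), with the following margin.

**Lemma 1.** *(i) Every nonempty interval satisfies $g_M(I)\le w(I)-d(I)/3$.*

*(ii) Let $x$ be constant on each $D(I_l)$, with modulus at most $\eta|\lambda_l|$, and zero elsewhere. Then $W(x)\le2\eta$.*

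Part (i) reduces the comparison of all segmentations to a comparison of single intervals, which leads to Theorem 4. Theorem 1(i) follows by bounding $\mathbb E\|e\|_\star^p$. Theorems 2(i) and 3 use a sharper expansion near $\mathbf t^\star$. For the lower bounds, we blur a boundary over a random scale so that two positions produce the same matrix. Details are in Section 6.

## 4. Examples

**Corollary 1 (ergodic fields).** *Let $\varepsilon_{ij}=\xi_{ij}$ for $i\le j$, where $\xi$ is a centered stationary ergodic field on $\mathbb Z^2$ with $\mathbb E|\xi_{00}|\log^+|\xi_{00}|<\infty$. Statement (c) of Theorem 3 holds whenever $L_n\to\infty$ and $L_n=o(n)$. For $L=1$, it holds if and only if the averages of $\xi$ along a row and along a column tend to zero in probability.*

A minimal length is sometimes necessary. Let $\varepsilon_{ij}=\zeta_i+\zeta_j$, where the $\zeta_i$ are i.i.d., bounded, centered and nondegenerate. Then (b) holds if and only if $L_n\to\infty$. Under such row effects the value $L=2$ used in the package HiCseg is inconsistent, whereas any diverging $L_n=o(n)$ is consistent.

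**Corollary 2 (correlation matrices).** *Let $Y$ be the matrix of Kendall's rank correlations of $n$ variables, computed from $T\ge2$ i.i.d. observations of any distribution. Suppose that $\mathbb EY_{ij}=\mu_0^\star+M_{ij}$ for $i\ne j$, with a configuration in $\Theta(m,\lambda)$ and $m\ge2$. There is $C=C(c)$ such that, for $0<\delta\le1/2$, the conditions*
$$\lambda^2m\ge C,\qquad \lambda^2T\ge C\,\frac Um\,\log\frac{n\log m}{m\delta}$$
*imply $\mathbb P(\widehat{\mathbf t}=\mathbf t^\star)\ge1-\delta$.*

For a fixed configuration, a sample size of order $\log\log n$ is therefore enough. For unordered Gaussian variables, exact clustering needs a sample size of order $\log n$ (Bunea et al., 2020).

**Corollary 3 (similarity matrices).** *Fix the break fractions. Let $X^{(1)},\dots,X^{(K^\star)}$ be jointly stationary sequences in a Polish space, each ergodic, with marginal laws $P_k$. Put $X_i=X_i^{(k)}$ for $i\in I_k$, and $Y_{ij}=h(X_i,X_j)$ with $h$ bounded, continuous and symmetric. Suppose that $\iint h\,dP_k\,dP_l$ equals $\mu_0^\star$ for $k\ne l$, and differs from $\mu_0^\star$ for $k=l$. If $L_n\to\infty$ and $L_n=o(n)$, then $\mathbb P(\widehat K=K^\star)\to1$ and $\max_k|\widehat t_k-t_k^\star|=o_P(L_n)$.*

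## 5. Discussion

The absence of a penalty is not a consequence of independence. Detaching $r$ indices from the end of a long block costs about $\lambda_k^2m_kr$ in the criterion. The noise can pay this cost only through a large row sum near a boundary, measured by $W$, or through block structure of its own, measured by $V$. In one dimension, the same operation has no deterministic cost.

Our optimality statements concern exact recovery of the whole segmentation, in the worst case over a class of noise laws. For one given law, or for estimating $K^\star$ alone, other procedures may do better. Theorems 1 and 2 exclude the endpoint $H=1/2$. When $p(H-1/2)\ge1$ and $U/m$ is unbounded, the bounds of Theorem 1 need not match, and we have not determined the minimax risk in general.

## 6. Proofs

Constants $C$ may change from line to line. We often use the following fact. If $\theta$ is the mean of $y$ over $D(I)$, then for every interval $I'$,
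$$g_y(I)-g_y(I')\le2\theta\big(S_y(I)-S_y(I')\big)-\theta^2\big(N(I)-N(I')\big). \tag{2}$$
Indeed, $g_y(I')\ge2\theta S_y(I')-\theta^2N(I')$, with equality for $I'=I$.

### 6.1. Proof of Lemma 1

Write $a=|I|$, $a_l=|I\cap I_l|$ and $r_l=|I\triangle I_l|$. At most one $l$ satisfies $r_l<a_l$. Hence $d(I)=\min\{w(I),\min_kd_k(I)\}$.

If $I$ is close to $I_k$, then $r_k\le m_k/4$, and so
$$d(I)=d_k(I),\qquad \tfrac34m_k\le a_k\le a\le\tfrac54m_k,\qquad w(I\cup I_k)\le\tfrac54w(I_k). \tag{3}$$
In particular, an interval is close to at most one true block, and two disjoint intervals cannot be close to the same one. If $I$ is far, then $w(I)\le w(I_k)+d_k(I)\le5d_k(I)$ for every $k$, so
$$d(I)\ge w(I)/5. \tag{4}$$

(i) We have $S_M(I)=\sum_la_l\lambda_l(a_l+1)/2$. By the Cauchy–Schwarz inequality,
$$g_M(I)\le\sum_lw_la_l\frac{(a_l+1)^2}{(a+1)(m_l+1)} .$$
Since $(a+1)(m_l+1)\ge(a_l+1)(a_l+1+r_l)$, it follows that
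$$w(I)-g_M(I)\ge\sum_lw_l\frac{a_lr_l}{a_l+r_l+1}\ge\frac{d(I)}3 .$$

(ii) Let $I$ be close to $I_k$. Then $\lambda_k^2(N(I_k)-N(I\cap I_k))\le2w_k(m_k-a_k)$. For $l\ne k$ we have $a_l\le\min(m_k,m_l)$, so $|\lambda_k\lambda_l|N(I\cap I_l)\le a_l(w_k+w_l)/2$. These bounds sum to at most $2d_k(I)$. ∎

### 6.2. Proof of Theorem 4

(i) Let $\eta=1/200$. Let $\bar e_k$ be the mean of $e$ over $D(I_k)$. Since $g_e(I_k)\le\eta^2w(I_k)$, we have $|\bar e_k|\le\eta|\lambda_k|$. Let $\bar e$ equal $\bar e_k$ on $D(I_k)$ and zero elsewhere. Put $M'=M+\bar e$, and let $w'$ be the weights of $M'$. Then $(1-\eta)^2w\le w'\le(1+\eta)^2w$ and $w'(I_k)=g_y(I_k)$. By (1),
$$Q(\mathbf t)-Q(\mathbf t^\star)=\sum_{I\in\mathbf t}\big(w'(I)-g_y(I)\big).$$

*Close blocks.* Let $I$ be close to $I_k$. Since $S_e(I_k)=S_{\bar e}(I_k)$, the bound $W(e)\le\eta$ and Lemma 1(ii) give
$$|\lambda_k|\,|S_y(I)-S_{M'}(I)|\le3\eta\,d(I).$$
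The interval $I\cup I_k$ is anchored. By Lemma 1(i) and $V(e)\le\eta$, both $g_y(I)$ and $g_{M'}(I)$ are at most $(1+\eta)^2w(I\cup I_k)$. By (3), this is at most $(1+\eta)^2\frac{20}9\lambda_k^2N(I)\le\frac94\lambda_k^2N(I)$. Hence $|S_y(I)|+|S_{M'}(I)|\le3|\lambda_k|N(I)$, and $|g_y(I)-g_{M'}(I)|\le9\eta\,d(I)$. Lemma 1(i), applied to $M'$, now gives
$$w'(I)-g_y(I)\ge\big(\tfrac13(1-\eta)^2-9\eta\big)d(I)\ge d(I)/4 .$$

*Far blocks.* By Lemma 1(i) and (4), $g_M(I)\le\frac{14}{15}w(I)$. Since $g_y\le\frac{29}{28}g_M+29g_e$,
$$w'(I)-g_y(I)\ge\big(\tfrac1{30}-2\eta\big)w(I)-29g_e(I)\ge w(I)/50-29g_e(I).$$

*Summation.* If $I\in\mathbf t$ is close to $I_k$, call $I\cap I_k$ its *core*. Different cores lie in different true blocks. Hence every maximal interval of the complement of the cores is anchored. The far blocks lie in these intervals, so
$$\sum_{\text{far}}g_e(I)\le\eta^2\Big(\sum_{\text{far}}w(I)+\sum_{\text{close}}d(I)\Big).$$
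As $29\eta^2<1/100$ and $w(I)\ge d(I)$, we obtain $Q(\mathbf t)-Q(\mathbf t^\star)\ge\frac1{100}\sum_{I\in\mathbf t}d(I)$. This is positive unless $\mathbf t=\mathbf t^\star$.

(ii) Now let $y=M+se$ with $|s|\le1$. A family of disjoint intervals of length at most $U$ can be completed into a segmentation by singletons. Its total gain $\sum g_y(I)$ is therefore at most $\sum_kg_y(I_k)$. Moreover $|\bar e_k|<|\lambda_k|$. Otherwise $g_y(I_k)=0$ for some $s$, and splitting $I_k$ would give another minimizer.

For a nonempty interval $I\subset I_k$, put $z_x(I)=\operatorname{sign}(\lambda_k)S_x(I)/\sqrt{N(I)}$. Then $0<z_y(I_k)<2z_M(I_k)$. Also $g_y(I)\le g_y(I_k)$, so $z_y(I)\le z_y(I_k)$. Taking $s=\pm1$ gives
$$|z_e(I)-z_e(I_k)|\le z_M(I_k)-z_M(I).$$
Since $z_M(I)/z_M(I_k)\ge|I|/m_k$, it follows that, for all $|s|\le1$,
$$g_y(I_k)-g_y(I)\le2z_y(I_k)\big(z_y(I_k)-z_y(I)\big)\le8w(I_k\setminus I). \tag{5}$$
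The inequality between the outer terms also holds for empty $I$.

If $J$ is anchored, each $I_k\setminus J$ is an interval, possibly empty. Add these intervals to any family of disjoint intervals in $J$ of length at most $U$. By (5), that family has total gain at most $8w(J)$. Averaging over $s=\pm1$ gives $V(e)^2\le8$.

Let $I$ be close to $I_k$. Adding to $I$ the intervals $I_l\setminus I$, $l\neq k$, gives in the same way $g_y(I)-g_y(I_k)\le8w(I\setminus I_k)$. Take $s=\pm1/2$ and $\theta=\lambda_k+s\bar e_k$, so that $\theta/\lambda_k\in[1/2,3/2]$. Applying (2) to the pair $(I_k,I)$ yields
$$\lambda_k\big(S_y(I)-S_y(I_k)\big)\le8w(I\setminus I_k)+\tfrac34\lambda_k^2\big(N(I)-N(I_k)\big)_+\le8d(I).$$
The last step uses $(N(I)-N(I_k))_+\le\frac54m_k|I\triangle I_k|$. By Lemma 1(ii), $W(M)\le2$. Using both signs of $s$, we get $W(e)\le20$. ∎

### 6.3. Deviation inequalities and proof of Theorem 1(i)

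**Lemma 2.** *Under (A1), for a configuration in $\Theta(m,\lambda)$ with $m\ge2$,*
$$\mathbb E\,V(e)^p\le\frac nm\,\Gamma\,(C\rho)^p,\qquad \mathbb E\,W(e)^p\le\frac nm\,(C\rho)^p\log m,\qquad C=C(H,c).$$

Theorem 1(i) follows from this lemma, Theorem 4(i) and Markov's inequality.

*Proof.* Summing over the rows of $G_{01}$ gives $\|\bar\varepsilon_0\|_{L^p}\le C\sigma n^{H-1}$. Thus $e$ satisfies (A1) with $C\sigma$ in place of $\sigma$.

For an interval $A$, let $R_i(A)$ be the maximum of $|\sum_{j\in J}e_{ij}|$ over intervals $J\subset A$. We use the classical dyadic argument (see Móricz, 1976). Each $J$ is a disjoint union of dyadic subintervals of $A$, with at most two of each length. Hence
$$\|R_i(A)\|_{L^p}\le C\sum_{2^s\le|A|}(|A|2^{-s})^{1/p}\sigma2^{sH}\le C\sigma|A|^H . \tag{6}$$
The constant is independent of $p$, because $H-1/p\ge H-1/2>0$. The same bound holds with $\varepsilon$ in place of $e$. Write $R_{i,\ell}=R_i(\{j:|j-i|\le\ell\})$.

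*Bound on $V$.* Consider the scales $\ell=2^sm$, $s\in\mathbb Z$, with $1\le\ell<2U$. Say that $I$ has scale $\ell$ if $\ell/2<|I|\le\ell$. In that case $|S_e(I)|\le\sum_{i\in I}R_{i,\ell}$. Also $w(I)\ge\lambda^2m|I|/2$.

Suppose first that $\ell>m$. Then $I$ lies in one of at most $3n/\ell$ windows $A=(q\ell,(q+2)\ell]$, and
$$\sqrt{g_e(I)/w(I)}\le\frac{C}{\lambda m^{1/2}\ell^{3/2}}\sum_{i\in A}R_{i,\ell}.$$
By (6), the right side has $L^p$ norm at most $C\rho(\ell/m)^{H-1/2}$. Summing $p$-th moments over windows and scales gives at most $(n/m)\Gamma(C\rho)^p$. This controls the contribution of long intervals to $V$.

Suppose next that $\ell\le m$. Then $g_e(I)\le(4/\ell)\sum_{i\in I}R_{i,\ell}^2$. Put $f_{i,\ell}=\sum_{\ell'\le\ell}4R_{i,\ell'}^2/\ell'$, where the sum is over scales. By (6), $\|f_{i,\ell}\|_{L^{p/2}}\le C\sigma^2\ell^{2H-1}$.

If $J$ is anchored at $t_k^\star$ and has scale $\ell\le m$, then
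$$F_e(J)/w(J)\le\frac{4}{\lambda^2m\ell}\sum_{|i-t_k^\star|\le\ell}f_{i,\ell}.$$
The square root of the right side has $L^p$ norm at most $C\rho(\ell/m)^{H-1/2}$. There are at most $2n/m$ boundaries, and the sum over these scales is geometric.

If $|J|>m$, then $J$ meets at most $3|J|/m$ cells of a fixed grid of mesh $m$. The intervals of length at most $m$ then contribute to $F_e(J)/w(J)$ at most
$$\frac{6}{\lambda^2m^2}\max_{\text{cell}}\sum_{i\in\text{cell}}f_{i,m}.$$
There are at most $2n/m$ cells, and for each the square root of this quantity has $L^p$ norm at most $C\rho$. The bound on $V$ follows, since $\Gamma\ge1$.

*Bound on $W$.* Let $I$ be close to $I_k$, and $r=|I\triangle I_k|\ge1$. Pass from $I_k$ to $I$ by adding or removing one end index at a time. By symmetry of $e$, each step changes $S_e$ by a sum along one row. Hence
$$|S_e(I)-S_e(I_k)|\le\sum_{i\in I\triangle I_k}R_{i,2m_k}.$$
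Let $\partial_k(i)=\max\{1,\min(|i-t_{k-1}^\star|,|i-t_k^\star|)\}$. This is at most $r$ on $I\triangle I_k$. For any nonnegative variables $\xi_i$, Jensen's inequality therefore gives
$$\mathbb E\max_I\Big(\frac1r\sum_{i\in I\triangle I_k}\xi_i\Big)^p\le\sum_{\partial_k(i)\le m_k}\frac{\mathbb E\xi_i^p}{\partial_k(i)}\le C\log m_k\ \max_i\mathbb E\xi_i^p, \tag{7}$$
where the maximum is over intervals with $1\le r\le m_k/4$. Since $d(I)\ge\lambda_k^2m_kr/2$, we obtain $\mathbb EW(e)^p\le(C\rho)^p\sum_k\log m_k$. Finally, $\log m_k\le C(m_k/m)\log m$. ∎

### 6.4. Proof of the lower bounds

Making two parameters produce the same observation is a standard device in robust statistics (see Chen, Gao and Ren, 2018). Here we spread the perturbation over many scales, so that each entry is rarely affected.

*Construction.* Let $\mu_0^\star=0$, and let all contrasts equal $\lambda$. Put $v=\lceil\sqrt m\rceil$ and $m'=m+v-1\le2m$. Place $\lfloor(n-m)/(3m)\rfloor\ge n/(7m)$ consecutive *cells* of length $m+m'$. Cut the remaining indices into fixed blocks with lengths in $[m,2m)$. Each cell consists of two blocks, and their boundary $t$ is uniform on the set $\mathcal T$ of the $v$ positions that give lengths in $[m,m']$. Cells are independent, and the noise vanishes outside their diagonal squares.

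For a function $f$ from a cell to $[0,1]$, let $M^f_{ij}=\lambda(1-|f(i)-f(j)|)$. The signal in the cell is $M^{f_t}$, where $f_t(i)=\mathbf 1\{i\ge t\}$. Fix $\kappa\in(0,1/2]$ and $\pi\in(0,1]$. For $a<b$ and $s=\lfloor\kappa(b-a)\rfloor$, define
$$f_{a,b}(i)=\begin{cases}0,& i<a\ \text{ or }\ b-s\le i<b,\\ 1/2,& a+s\le i<b-s,\\ 1,& a\le i<a+s\ \text{ or }\ i\ge b.\end{cases}$$

Let $\mathcal H=\sum_{1\le\ell\le v/2}1/\ell$, so that $\mathcal H\ge\max(1,\frac14\log m)$. Choose $t'=t\pm\ell$, each with probability $1/(2\ell\mathcal H)$, for $1\le\ell\le v/2$. Toss a coin with success probability $\pi$. If it succeeds and $t'\in\mathcal T$, put $f=f_{t\wedge t',\,t\vee t'}$. Otherwise put $f=f_t$. The noise in the cell is $M^f-M^{f_t}$ multiplied by an independent uniform sign, so it is centered.

Call the cell *good* if the coin succeeds, $t'\in\mathcal T$ and the sign is positive. This has probability at least $\pi/4$. In a good cell we observe $M^f$, which depends only on the unordered pair $\{t,t'\}$. Given this pair, $t$ is uniform on it. By independence of the cells, every estimator has Bayes error at least
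$$1-(1-\pi/8)^{\text{number of cells}}. \tag{8}$$

*Size of the noise.* Condition on $t$, and let $u=f-f_t$. This function has constant sign, so $|\varepsilon_{ij}|\le\lambda\max(|u(i)|,|u(j)|)$. Put $x=i-t+1$ if $i\ge t$, and $x=t-i$ otherwise. The event $u(i)\ne0$ requires $x\le\ell<x/\kappa$. The event $|u(i)|=1$ requires $\max(x,1/\kappa)\le\ell<x/(1-\kappa)$. Summing $1/\ell$ over these ranges,
$$\mathbb P(u(i)\ne0)\le q_1:=\frac{\pi(1+\log(1/\kappa))}{\mathcal H},\qquad \mathbb P(|u(i)|=1)\le q_2:=3\kappa .$$

In row $i$, the noise has one sign on the block containing $i$ and the opposite sign on the other block of the cell. For an interval $J$, let
$$X=\frac{|\sum_{j\in J}\varepsilon_{ij}|}{\lambda\min(|J|,m')} .$$
Bounding $X$ by the larger of the contributions of the two blocks, we get
$$0\le X\le1,\qquad \mathbb EX\le4q_1,\qquad \mathbb E(X-1/2)_+\le2q_2 . \tag{9}$$
Moreover, with $\rho'=\sigma m'^{\,H-1}/\lambda\ge\rho/2$,
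$$\Big|\sum_{j\in J}\varepsilon_{ij}\Big|\le\frac X{\rho'}\,\sigma|J|^H . \tag{10}$$

*Proof of Theorem 1(ii).* Take $\kappa=1/2$ and $\pi=\min\{1,(\rho/2)^p\log m/32\}$. Then $\mathbb EX^p\le\mathbb EX\le32\pi/\log m\le\rho'^{\,p}$, so (A1) holds by (10). The result follows from (8). ∎

*Proof of Theorem 2(ii).* The class (A2) increases with $\sigma$. We may thus assume $8\rho^2\log\log n=1+\gamma$ for a fixed $\gamma>0$. Take $\pi=1$ and $\kappa=(\log n)^{-5}$. Then $q_1=(\log n)^{-1+o(1)}$ and $\rho'\sim\rho$. By (10), it suffices to check that
$$\mathbb P(X>x)\le2\exp\big(-x^2/(2\rho'^2)\big)=2(\log n)^{-4x^2(1+o(1))/(1+\gamma)} .$$
This is trivial for $x\le\rho'$ and for $x\ge1$. Choose $x_0\in(1/2,1)$ with $4x_0^2<1+\gamma$. By (9), the left side is at most $4q_1/\rho'=(\log n)^{-1+o(1)}$ for $\rho'<x\le x_0$. It is $O((\log n)^{-5})$ for $x>x_0$. So (A2) holds for large $n$, and (8) is at least $1/8$.

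Now let $H=1$, and let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Add to every entry the same independent variable, distributed as $\mathcal N(0,\sigma^2)$ conditioned to lie in $[-\sigma,\sigma]$. Given the boundaries, the density $\varphi_{ij}$ of an entry satisfies
$$\varphi_{ij}(x)\le\tfrac32\varphi(x)+3\varphi(0)\big(q_1\mathbf 1\{|x|\le\lambda/2+\sigma\}+q_2\mathbf 1\{|x|\le\lambda+\sigma\}\big).$$
Since $\lambda^2/(8\sigma^2)=\log\log n/(1+\gamma)$, this is at most $2\varphi(x)$ for large $n$. With probability $1/2$, use this noise. Otherwise draw the entries $i\le j$ independently, with densities $2\varphi-\varphi_{ij}$. Every entry is now exactly $\mathcal N(0,\sigma^2)$, and the Bayes error is at least $1/16$. Larger variances are obtained by adding independent Gaussian noise. ∎

### 6.5. A local expansion and proof of Theorem 2(i)

**Lemma 3.** *Consider a sequence of configurations with $\min_km_k/n$ bounded away from $0$, and with the $|\lambda_k|$ bounded away from $0$ and $\infty$. Let $L\le\min_km_k$. Suppose that $V(e)\to0$ and $\bar\varepsilon_0\to0$ in probability. Then, with probability tending to one, $\widehat{\mathbf t}$ contains blocks $\widehat I_k$ such that $r_k=|\widehat I_k\triangle I_k|$ and $r=\sum_kr_k$ satisfy $r=o_P(n)$ and*
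$$\sum_k\lambda_k^2m_kr_k\le\sum_k\big(2|\lambda_k|+o_P(1)\big)\,|S_\varepsilon(\widehat I_k)-S_\varepsilon(I_k)|+o_P(n)\,r . \tag{11}$$
*If $r<L$, then $\widehat{\mathbf t}$ has no other block.*

*Proof.* All weights $w_k$ have order $n$. Let $\omega=w([1,n])$. Optimality of $\widehat{\mathbf t}$ and Minkowski's inequality give
$$\Big(\sum_{I\in\widehat{\mathbf t}}g_M(I)\Big)^{1/2}\ge(1-2V(e))\sqrt\omega .$$
By Lemma 1(i), $\sum_{I\in\widehat{\mathbf t}}d(I)=o_P(n^2)$. By (3) and (4), the far blocks have total length $o_P(n)$, and each close block differs from its true block in $o_P(n)$ indices. Hence every $I_k$ has a close block $\widehat I_k$, and $r=o_P(n)$.

The other blocks lie in the complement of the cores. This set has at most $r$ elements, which proves the last assertion. It is a union of anchored intervals. Since $g_y\le2g_M+2g_e$, the total gain of the other blocks is at most $Cr^2+CV(e)^2nr=o_P(n)r$.

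The mean of $y$ over $D(\widehat I_k)$ is $\theta=\lambda_k+o_P(1)$. Put $r^+=|\widehat I_k\setminus I_k|$ and $r^-=|I_k\setminus\widehat I_k|$. Then
$$N(\widehat I_k)-N(I_k)=m_k(r^+-r^-)+O(r_k^2),\qquad S_M(\widehat I_k)-S_M(I_k)=-\lambda_km_kr^-+O(r_k^2).$$
By (2),
$$g_y(\widehat I_k)-g_y(I_k)\le-\lambda_k^2m_kr_k+2\theta\big(S_e(\widehat I_k)-S_e(I_k)\big)+o_P(n)r_k .$$
Replacing $e$ by $\varepsilon$ costs at most $2|\theta\bar\varepsilon_0|nr_k$. Summing over $k$ and using $Q(\widehat{\mathbf t})\le Q(\mathbf t^\star)$ gives (11). ∎

*Proof of Theorem 2(i).* It suffices to argue along an arbitrary sequence of configurations and noise laws. Integrating the tail in (A2) gives (A1) for every $p\ge2$, with constant $\gamma_p\sigma$, where $\gamma_p\sim\sqrt{p/\mathrm e}$ as $p\to\infty$. Since $\rho\to0$, Lemma 2 and its proof, with $p=2$, show that Lemma 3 applies.

Fix a small $\delta>0$, and let $A_k=\{j:|j-t_k^\star|\le\delta m\}$. Suppose $1\le|I\triangle I_k|\le\delta m$. Moving one end index at a time gives $|S_\varepsilon(I)-S_\varepsilon(I_k)|\le\sum_{i\in I\triangle I_k}\xi_i$, where
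$$\xi_i=\Big|\sum_{j\in I_k}\varepsilon_{ij}\Big|+R_i(A_{k-1})+R_i(A_k)$$
and $R_i$ is formed from $\varepsilon$. By (6), $\|\xi_i\|_{L^p}\le\gamma_p\rho\lambda m_k(1+C\delta^H)$.

Take $p=2\log\log n$, so that $\log n=\mathrm e^{p/2}$. By (7) and Markov's inequality, the probability that
$$|S_\varepsilon(I)-S_\varepsilon(I_k)|>(1/2-\delta)\lambda m_k|I\triangle I_k|$$
for some $k$ and some such $I$ is at most
$$C\left[(1+o(1))\sqrt{8\rho^2\log\log n}\ \frac{1+C\delta^H}{1-2\delta}\right]^p .$$
For small $\delta$ this tends to zero. Outside this event, (11) forces $r=0$ with probability tending to one. ∎

### 6.6. Proof of Theorem 3

By (A3), $\psi(u)\to0$, so the entries and their averages are uniformly integrable. For a deterministic set $B$ of entries, truncation at level $u$ gives
$$\mathbb E\max_{A\subset B,\ |A|\le q}\ \sum_A|\varepsilon_{ij}|\le qu+|B|\psi(u). \tag{12}$$
We write $S=S_\varepsilon$. Clearly (c) implies (a), and for $L=1$ it implies (d).

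**(b) implies (c).**

*Step 1: one strip.* Consider pairs of intervals $I,I'$ in $\mathbb Z$, possibly empty and of length at most $cn$. Require that they have the same left end or the same right end, and that their two other ends lie in $[t,t+L]$. Let $Z_t$ be the maximum of $|S(I)-S(I')|/(nL)$ over these pairs. The sequence $(Z_t)$ is stationary. We claim that $\mathbb EZ_0\to0$.

Take $a,a'\in[0,L]$ and $b=\lfloor xn\rfloor$ with $0<x<c$. Then $S([a,b))-S([a',b))$ is a difference of two sums over the first rows of $D([-L,b))$, and the numbers of rows lie in $[L,2L]$. Shortening this triangle to side $b$ changes $O(L^2)=o(nL)$ entries of each sum. By (b), stationarity and uniform integrability, the difference is $o(nL)$ in $L^1$, uniformly in $a,a'$.

Let $1/\delta$ be an integer. Restrict $a,a'$ to the points $\lfloor s\delta L\rfloor$, $0\le s\le1/\delta$, and restrict $b$ to the points $\lfloor s\delta cn\rfloor$, $1\le s<1/\delta$. This leaves a bounded number of regions. For large $n$, any other region differs from one of these in $O(\delta nL)$ entries. All the regions lie in a deterministic set of $O(nL)$ entries. The same argument applies to columns. By (12), $\limsup\mathbb EZ_0\le C(\delta u+\psi(u))$. Letting $\delta\to0$ and then $u\to\infty$ proves the claim.

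*Step 2: all widths.* The maximal ergodic inequality (Krengel, 1985, Chapter 1) states that a nonnegative stationary sequence $(\zeta_s)$ satisfies $\mathbb P(\sup_qq^{-1}\sum_{0\le s<q}\zeta_s>x)\le\mathbb E\zeta_0/x$. Applied in both directions, it shows that
$$Z_t^*=\sup_{q\ge1}\frac1q\sum_{-q\le s<q}Z_{t+sL}=o_P(1)$$
for any deterministic $t=t_n$.

Let $I,I'$ have length at most $cn$ and share one end, with their other ends within distance $r$ of $t$. Moving that end through the grid $t+L\mathbb Z$ gives
$$|S(I)-S(I')|\le n(r+L)Z_t^* . \tag{13}$$
Taking $I'$ empty, $t=1$ and $r=n$, we obtain
$$\max_{I\subset[1,n],\ |I|\le U}|S(I)|=o_P(n^2). \tag{14}$$

*Step 3: $V(e)\to0$.* This step uses only (14), the condition on $\psi$ and $\bar\varepsilon_0\to0$. Let $J$ be a deterministic interval of length $r$. For $1\le\ell\le r$, let $F^{\ell}(J)$ be $F_\varepsilon(J)$ restricted to intervals of length at most $\ell$. For $q=j-i+1$, put $u_q=(r/q)^{1/4}$, and write $|\varepsilon_{ij}|\le u_q+(|\varepsilon_{ij}|-u_q)_+$.

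The first term has gain at most $4\sqrt{r\ell}\,|I|$ on any $I$ with $|I|\le\ell$. For the second, use $(\sum g)^{1/2}\le\sum g^{1/2}$, and note that $N(I)\ge q^2/2$ when $(i,j)\in D(I)$. This gives
$$\frac{\mathbb E\sqrt{F^\ell(J)}}r\le2\Big(\frac\ell r\Big)^{1/4}+\sqrt2\sum_{q\le\ell}\frac{\psi(u_q)}q\le2\Big(\frac\ell r\Big)^{1/4}+8\sqrt2\int_{(r/2\ell)^{1/4}}^\infty\frac{\psi(u)}u\,du . \tag{15}$$
The right side is bounded, and it tends to zero with $\ell/r$.

Intervals longer than $\delta n$ contribute at most $2\delta^{-3}n^{-2}\max_IS(I)^2$ to $F_\varepsilon([1,n])$. Hence (14) and (15) give $F_\varepsilon([1,n])=o_P(n^2)$. Since $w(J)\ge n|J|/C$, the anchored intervals longer than $\delta n$ contribute $o_P(1)$ to $V(\varepsilon)$.

A shorter anchored interval $J$ lies in some $[t_k^\star-2^s,t_k^\star+2^s)$ with $|J|\le2^s<2|J|$. By (15), the expected contribution of these intervals to $V(\varepsilon)$ is at most $C\sum_{2^s\le2\delta n}\sqrt{2^s/n}\le C\sqrt\delta$. Thus $V(\varepsilon)\to0$ in probability. The constant matrix $\bar\varepsilon_0$ adds at most $C|\bar\varepsilon_0|$.

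*Step 4.* Lemma 3 now applies. Use (13) at both ends of each block. Then (11) gives $r\le o_P(1)(r+L)$. Hence $r=o_P(L)$, which proves (c).

**(a) implies (b).** We treat rows. For columns, use the last blocks in place of the first ones, together with stationarity.

Fix $x$ and $r_n$. Consider the means of $\varepsilon$ over four regions: the first $r_n$ rows of $D([1,\lfloor xn\rfloor])$, this whole triangle, and the triangles of the two halves of $[1,\lfloor xn\rfloor]$. These means are tight. Pass to any subsequence along which they converge jointly in law, say to $(R,A,A',A'')$. It suffices to show that $R=0$ almost surely. By (12), moving the interior boundaries by $o_P(n)$ changes these means by $o_P(1)$.

Take a configuration with $\tau_1=x$ and $\lambda_1=\lambda$. Splitting the first $r_n$ indices off the first estimated block cannot increase the gain. Neither can cutting that block into halves. In the limit, using (2) for the first operation, we get almost surely
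$$(\lambda+A)(\lambda+2R-A)\ge0,\qquad(\lambda+A)^2\ge\tfrac14\big[(\lambda+A')^2+(\lambda+A'')^2\big].$$
Next take $\tau_1=x/2$, $\tau_2=x$ and $\lambda_1=\lambda_2=\lambda$. Merging the first two estimated blocks cannot increase the gain, so
$$\tfrac14\big[(\lambda+A')^2+(\lambda+A'')^2\big]\ge(\lambda/2+A)^2 .$$

The noise does not depend on the configuration. The three inequalities therefore hold simultaneously for all nonzero rational $\lambda$, and by continuity for all real $\lambda$. Taking $\lambda=-R$ in the first gives $R=A$. Taking $\lambda=-A$ in the second gives $A'=A''=A$. Taking $\lambda=0$ in the third gives $A=0$.

**(d) implies (b) when $L=1$.** We pass to subsequential limits in the same way. The limiting inequalities again extend from nonzero rational contrasts to all real contrasts.

Choose two vectors of break fractions with the same number of blocks, beginning with $(0,x)$ and with $(0,x/2,x)$. Let one be the truth and the other a competitor. In the limiting inequality, set each $\lambda_k$ equal to minus the limiting noise mean on $D(I_k)$. The true gain is then zero, so every block of the competitor has gain zero.

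With the first vector as the truth, this gives $A'=A''=A$. With the second, it gives $A=(A'+A'')/4$. Hence $A=0$. By stationarity, the noise mean on every block of a fixed configuration tends to zero.

Now take $\tau_2-\tau_1=x$, and move the index $t_1^\star$ from the second block to the first. Let $R$ be the limiting noise mean on the row removed from $D(I_2)$. Let $R'$ be that on the column added to $D(I_1)$. By (d) and (2),
$$\tau_1\lambda_1(2R'-\lambda_1)\le x\lambda_2(\lambda_2+2R).$$
Taking $\lambda_1=0$ and $\lambda_2=-R$ gives $R=0$. Columns are treated symmetrically. Stationarity and uniform integrability extend the conclusion from one row or column to two. ∎

### 6.7. Proofs of the corollaries

*Corollary 1.* We have $\int_1^\infty\psi(u)\,du/u\le\mathbb E|\xi_{00}|\log^+|\xi_{00}|$. By the mean ergodic theorem, averages of $\xi$ over rectangles whose two sides diverge tend to zero in $L^1$. Tiling $G_{01}$ by such rectangles, up to a small fraction of its entries, gives (A3). When $L_n\to\infty$, each strip in (b) differs from such a rectangle in $O(L_n^2)$ entries, so (b) holds. For $L=1$, (b) is the stated condition. Apply Theorem 3. ∎

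*Corollary 2.* Split the noise into its diagonal and off-diagonal parts. The diagonal part is bounded by $2$, so it has $V^2\le8/(\lambda^2m)$ and $W\le4/(\lambda m)$. Since $\lambda\le2$, its seminorm is at most $1/400$ when $\lambda^2m$ is large enough.

By Hoeffding's (1963) inequality for U-statistics, each off-diagonal entry satisfies $\mathbb E\,\mathrm e^{\nu\varepsilon_{ij}}\le\exp(\nu^2/(2\lfloor T/2\rfloor))$. The off-diagonal part thus satisfies (A1) with $H=1$ and $\sigma=C\sqrt{p/T}$, for every $p\ge2$. Also $\Gamma\le2(2U/m)^{p/2}$. By Lemma 2, its seminorm, after subtracting $\bar\varepsilon_0$, exceeds $1/400$ with probability at most
$$\frac{n\log m}m\left(\frac{C\,pU}{\lambda^2Tm}\right)^{p/2}.$$
Take $p=2\log(n\log m/(m\delta))\ge2$, and apply Theorem 4(i). ∎

*Corollary 3.* For $k\le l$ and $i\le j$, let
$$\varepsilon^{kl}_{ij}=h(X_i^{(k)},X_j^{(l)})-\iint h\,dP_k\,dP_l .$$
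Each of these arrays is bounded and stationary along the diagonal. The empirical measures of $X^{(k)}$ over growing windows converge weakly to $P_k$ in probability, and their products converge to the product laws. Hence the mean of $\varepsilon^{kl}$ over a rectangle whose sides diverge tends to zero in probability. As in Corollary 1, it follows that $\bar\varepsilon_0\to0$ and that each $\varepsilon^{kl}$ satisfies (b). Each therefore satisfies (13) and (14).

Now $S_\varepsilon(I)$ is the sum of the $S_{\varepsilon^{kk}}(I\cap I_k)$ and of the sums of $\varepsilon^{kl}$ over the rectangles $(I\cap I_k)\times(I\cap I_l)$, $k<l$. For $b\le a'$, the sum of an array over $[a,b)\times[a',b')$ equals
$$S([a,b'))-S([b,b'))-S([a,a'))+S([b,a')).$$
So (14) holds for $\varepsilon$, and Step 3 and Lemma 3 apply.

For $I=\widehat I_k$, each nonempty rectangle has a side of length at most $r$ adjacent to a true boundary. Group the four terms above in pairs across that side, and apply (13). The diagonal terms are bounded directly by (13). This gives $|S_\varepsilon(\widehat I_k)-S_\varepsilon(I_k)|\le o_P(n)(r+L)$, and Step 4 concludes. ∎
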